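\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}_s}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\begin{document}

\title{Optimal Competitive Ratios for Model Uploading in V2V-Enhanced Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular federated learning, $S$ source vehicles upload their models over time-varying channels with the help of $U$ energy-limited relays, and only completed uploads count. The existing guarantee for online scheduling in this system, due to Yan et al., concerns a sigmoid surrogate of the number of uploads, deteriorates with the length of the round, and allows the energy budgets to be exceeded. We show that it can fail, and we replace it by tight guarantees for the true number of uploads. They hold for arbitrary channels and any round length, and no budget is ever exceeded. Let the online scheduler send models compressed by a factor $s$, while the offline optimum sends them in full. For $s=1$, no finite competitive ratio is possible. For every fixed $s>1$ and $U\ge0$, the optimal randomized ratio is $\Theta(S^{1/(\lceil s\rceil-1)})$. For $S=U=n$, compression of order $\log^2 n/\log\log n$ is necessary and sufficient for a constant ratio. When slots are short, compression of the same order brings the ratio arbitrarily close to one.
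\end{abstract}

\section{Introduction}

In vehicular federated learning (VFL), \emph{source vehicles} (SOVs) train a model on local data and send it to a roadside unit (RSU). \emph{Opportunistic vehicles} (OPVs) can relay these uploads over vehicle-to-vehicle (V2V) links. The RSU aggregates only complete models. If a vehicle leaves coverage halfway through its upload, the slots and the relay energy spent on it are lost.

Yan et al.~\cite{veds} formulated the problem of maximizing the number of completed uploads under per-vehicle energy budgets. Their V2V-enhanced dynamic scheduling (VEDS) algorithm replaces the stepwise objective by a sigmoid and applies a drift-plus-penalty rule. Its performance guarantee \cite[Theorem~3]{veds} compares VEDS with the offline optimum and makes no assumption on the channels. However, the comparison is for the surrogate objective, the gap is quadratic in the number of slots, and the budgets hold only up to an additive error.

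We ask what can be guaranteed in the same setting for the stepwise objective itself, with the budgets enforced exactly. Some advantage for the online scheduler turns out to be unavoidable. We measure it by a factor $s\ge1$ by which the online uploads are shortened, for example by quantization. Our contributions are the following.

\begin{itemize}
\item We give a two-vehicle instance on which the bound of \cite[Theorem~3]{veds} fails. We also show that no deterministic scheduler has a finite competitive ratio if $s$ is less than the number $S$ of SOVs (Proposition~1).

\item For any fixed number $U$ of OPVs, we determine the order of the optimal randomized ratio for every $s$. The ratio is infinite for $s=1$, $\Theta(S)$ for $1<s\le2$, $\Theta(\sqrt S)$ for $2<s\le3$, and $\Theta(S^{1/(\lceil s\rceil-1)})$ in general (Theorem~1).

\item For large networks, we give a scheduler with an explicit guarantee that solves only convex programs of the kind used by VEDS (Theorem~2). A lower bound shows that, for $S=U=n$, it reaches a constant ratio with the optimal order of compression, $\Theta(\log^2n/\log\log n)$ (Theorem~3 and Corollary~1).
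\end{itemize}

Section~II discusses earlier work. Sections~III and~IV describe the system and the problem. Section~V presents the scheduler and its guarantees, Section~VI treats optimality in large networks, and Section~VII concludes.

\section{Related Works}

The closest work is \cite{veds}, whose communication model and offline benchmark we keep. The later FedPGT scheme \cite{fedpgt} gives value to partial uploads, so that its objective has diminishing returns. Its Lyapunov guarantee again allows an energy overdraft that depends on the horizon. Buchbinder et al.~\cite{channels} study competitive power allocation under arbitrary channels and hard budgets, with total throughput as the objective. Patton \cite{patton} obtains a $1-1/e$ guarantee for online allocation with concave, diminishing-returns objectives. None of these objectives is stepwise.

Non-concave objectives appear in other online models. Sun and Lin \cite{sunlin} treat increasing returns when the rewards are known and the number of arrivals is uncertain. In online set packing \cite{osp} and its version with redundancy \cite{router}, a frame counts only if enough of its packets are served. The ratios there depend on frame and burst sizes, and there are no energy budgets. Awerbuch, Azar, Fiat and Leighton \cite{winner} show that, with logarithmic slack, one can commit with high probability to an option that will perform well in the future. We are not aware of an earlier competitive guarantee for completed uploads that share both slots and relay batteries.

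Several of our tools are borrowed. Committing with a probability that grows geometrically with observed progress is the idea of \cite{winner}. Exponential resource prices come from online routing and packing \cite{aap,bn}. Guessing a bounded description of a good solution is standard in online algorithms with advice \cite{advice}, and the factor $s$ is speed augmentation in the sense of \cite{speed}. Our lower bounds use Yao's principle \cite{yao} and shrinking sets in the spirit of \cite{kvv,winner,bn}. What we add is a reduction from many vehicles to one that loses nothing in the exponent of $S$, single-vehicle procedures that respect the budgets exactly, and matching lower bounds within the channel model.

\section{System Model}

\subsection{VFL Model}
We consider one training round of the system in \cite{veds}. There are $S\ge2$ SOVs, a set $\mathcal U$ of $U\ge0$ OPVs, and $T$ slots of length $\kappa$. A model has $Q$ bits, and an SOV may transmit once its local update is finished. After the computation energy is deducted, vehicle $i$ has a budget $E_i>0$ for communication. Its power satisfies $0\le p_i\le p_i^{\max}$. Throughout, $\log$ has base two.

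\subsection{Communication Model}
Let $\beta$ be the bandwidth, $N_0$ the noise density, and $h_{i,j}(t)\ge0$ the channel gains, where index $0$ denotes the RSU. At most one SOV $m$ is scheduled in each slot. In direct transmission (DT), it spends energy $\kappa p_m$ and delivers $\kappa\beta\log(1+p_mh_{m,0}(t)/(\beta N_0))$ bits. In cooperative transmission (COT) with relay set $\mathcal R\subseteq\mathcal U$, each $i\in\{m\}\cup\mathcal R$ spends $\kappa p_i/2$, and the number of bits delivered is
\[
\frac{\kappa\beta}{2}\log\Big(1+\frac{P}{\beta N_0}\Big),\qquad P=p_mh_{m,0}(t)+\sum_{n\in\mathcal R}p_nh_{n,0}(t).
\]
The relays must be able to decode, which requires
\begin{equation}
P\le p_mh_{m,n}(t),\qquad n\in\mathcal R.\label{decode}
\end{equation}

We measure data in units of $Q$ and the energy of vehicle $i$ in units of $E_i$. An \emph{action} of SOV $m$ in slot $t$ is a pair $(z,e)\in[0,1]\times[0,1]^{\{m\}\cup\mathcal U}$ such that some feasible decision consumes $e$ and delivers at least $z$. The set $\mathcal A_m(t)$ of actions is compact and contains the idle action $(0,0)$. We write $\bar z\le1$ for the largest $z$ of any action in the round.

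\medskip\noindent\textbf{Lemma 1.} \emph{Let $(z,e)\in\mathcal A_m(t)$. Then $(\tau z,\tau e)\in\mathcal A_m(t)$ for all $\tau\in[0,1]$. Moreover, there are shares $\chi_n\ge0$ with $\sum_{n\in\mathcal U}\chi_n\le1$ such that, after any set $\mathcal D$ of relays is removed, the decision is feasible and delivers at least $z(1-\sum_{n\in\mathcal D}\chi_n)$.}

\noindent\emph{Proof:} Scaling all powers by $\tau$ preserves (\ref{decode}), and so does removing relays. Take $\chi_n=p_nh_{n,0}(t)/P$ for the relays of a COT decision with $P>0$, and $\chi_n=0$ otherwise. Both claims follow from $\log(1+\tau x)\ge\tau\log(1+x)$. \hfill$\square$

\section{Problem Formulation}

\subsection{Performance Metric}
Let $\OPT$ be the largest number of SOVs that can each deliver $Q$ bits within the budgets when all channels are known in advance. This is the optimal value of problem $P1$ in \cite{veds}. An online scheduler learns the gains of slot $t$ at the start of that slot and must respect every budget with probability one. For $s\ge1$, let $\ALG$ be the number of SOVs for which it delivers at least $Q/s$ bits.

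The \emph{optimal competitive ratio} $R(S,U,s)$ is the infimum of all $R$ for which some randomized online scheduler satisfies
\[
\OPT\le R\cdot\E[\ALG]
\]
for all system parameters, all $T$ and all channel sequences. The channels are arbitrary, but they do not depend on the scheduler's random choices. The ratio $R(S,U,s)$ is nonincreasing in $s$.

\subsection{Limits of Deterministic Scheduling}
VEDS values $x$ delivered bits by $\sigma(x)=(1+\exp(-\alpha(x-Q)/Q))^{-1}$. Theorem~3 of \cite{veds} states that its total value is within $T^2\Phi/(V\psi(\alpha))$ of the offline optimum. Here $V>0$ is a free weight, $\psi(\alpha)>0$ depends only on $\alpha$, and $\Phi$ is bounded independently of $V$.

\medskip\noindent\textbf{Proposition 1.} \emph{(a) For every $\alpha>0$, this bound fails on an instance with two SOVs when $V$ is large. (b) If $s<S$, every deterministic scheduler has an instance with $\OPT\ge1$ and $\ALG=0$.}

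\noindent\emph{Proof:} In both parts the OPVs are out of range, and the budgets allow peak power in every slot.

(a) The virtual energy queues of VEDS stay at zero. There are two usable slots. In the first, either SOV can deliver exactly $Q$ bits at peak power, and VEDS completes one of them. In the second, only that SOV is in coverage, with the same gain. VEDS obtains $\sigma(Q)+\sigma(0)$, whereas an offline schedule obtains $2\sigma(Q)$. The gap is at least $\frac12-\sigma(0)>0$ for every $V$, while the bound tends to zero.

(b) There are $S$ usable slots, in which every SOV in coverage can deliver $Q/S$ bits at peak power. After each slot one SOV leaves: the scheduled one if it is in coverage, and an arbitrary one otherwise. The last SOV to leave could have delivered $Q$ bits. The scheduler delivers at most $Q/S<Q/s$ bits for each SOV. \hfill$\square$

\medskip
The proof in \cite[Appendix~D]{veds} replaces the derivatives of $\sigma$ by a lower bound inside a sum whose terms have both signs, and this step is not valid in general. Part (a) concerns only the worst-case guarantee and has no bearing on the experiments in \cite{veds}.

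\section{Randomized Probe Scheduling Algorithm}

The scheduler simulates a sequence of short trial uploads, called \emph{probes}, for each SOV. Each SOV transmits for real during at most one of its probes. This probe is drawn at random in advance, and later probes are more likely to be drawn. The simulation ignores the draws, so a vehicle can demonstrate good channels while using few resources in expectation.

\subsection{Single-Vehicle Probes}
A probe is a deterministic online procedure for one SOV $m$ that maintains $N$ \emph{candidate} schedules, initially empty. It takes part in the slot in which it is opened and in every later slot until it finishes. Given $\mathcal A_m(t)$ and OPV prices $\lambda\in\mathbb R_+^{\mathcal U}$, it announces a \emph{bid} in $[0,\bar z]$ that is nonincreasing in $\lambda$.

In each slot the probe is accepted or rejected at some prices $\lambda(t)$, and $b(t)$ denotes its bid at these prices. A rejection leaves its state unchanged. On acceptance, it appends one action from $\mathcal A_m(t)$ to each candidate. It \emph{finishes} when some candidate carries total data $g$.

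Write $\ip{\lambda}{e}=\sum_{n\in\mathcal U}\lambda_ne_n$. The probe has \emph{parameters} $(N,g,a,C,\xi,\nu)$ if the following hold for all channels, prices and rejections.

\begin{itemize}
\item[(C1)] Each candidate carries at most $g$. It uses at most $1-\xi$ of each budget in total, and at most $\nu$ in one slot. Each of its actions satisfies $\ip{\lambda(t)}{e}\le z$.
\item[(C2)] The accepted bids, excluding the bid in the finishing slot, sum to at most $C$.
\item[(C3)] Let $I$ be an interval that starts at the opening slot and at whose end the probe is unfinished. Let $I^-$ be the set of its rejected slots. All actions $(z^*(t),e^*(t))\in\mathcal A_m(t)$ with $\sum_{t\in I}e^*(t)\le\mathbf 1$ satisfy
\begin{equation}
\sum_{t\in I}z^*(t)\le a+\sum_{t\in I}\ip{\lambda(t)}{e^*(t)}+\sum_{t\in I^-:\,z^*(t)>0}b(t).\label{cert}
\end{equation}
\end{itemize}

Condition (C3) says that, until the probe finishes, no offline schedule gains more than $a$ beyond the price of the resources it uses. We construct two probes. The first has a single candidate, and the second makes $a/g$ arbitrarily close to one. Put $\Lambda=\log(U+2)$.

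\medskip\noindent\textbf{Lemma 2.} (Price probe) \emph{For every $g>0$ there is a probe with $N=1$, $a=6\Lambda g$, $C=2\Lambda g$, $\xi=1/2$ and $\nu=1/(2\Lambda)$.}

\noindent\emph{Proof:} See Appendix~\ref{app:price}. \hfill$\square$

\medskip\noindent\textbf{Lemma 3.} (Table probe) \emph{For all $0<g<a\le1$ there is a probe with $\xi=(a-g)/7$ and $\nu=1$, whose parameters $N$ and $C$ depend only on $U$, $g$ and $a$.}

\noindent\emph{Proof:} See Appendix~\ref{app:table}. \hfill$\square$

\subsection{The Complete Algorithm}
Each SOV has $J$ probes, all with the same parameters, and its $j$-th probe has \emph{weight} $w_j>0$. The scheduler also uses positive constants $\rho$, $\delta$, $\gamma$, $\lmin$ and $H$, subject to
\begin{equation}
W\triangleq\sum_{j=1}^Jw_j\le1,\qquad w_{j+1}\le\rho w_j,\qquad \gamma\nu w_j\le1,\qquad Sw_1\le H.\label{param}
\end{equation}
It records the expected load $\ell_n$ of each OPV and sets the price $\lambda_n=\lmin2^{\gamma\ell_n}$. Algorithm~\ref{alg} gives the procedure. Ties are broken by a fixed rule.

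\begin{algorithm}[!t]
\caption{Randomized probe scheduling}\label{alg}
\begin{algorithmic}
\STATE Each SOV independently draws a label: $(j,i)$ with probability $w_j/N$ for $1\le j\le J$ and $1\le i\le N$, and no label with probability $1-W$.
\STATE Set all $\ell_n=0$ and open the first probe of every SOV.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Mark all opened, unfinished probes as pending.
\WHILE{some probe is pending}
\STATE Select the pending probe with the highest bid at the current prices, say probe $j$ of SOV $m$.
\IF{the probes of SOVs other than $m$ accepted in slot $t$ have total weight at least $\delta$}
\STATE Reject all pending probes at the current prices and leave the while loop.
\ELSE
\STATE Accept the selected probe at the current prices. It is no longer pending.
\STATE Add $w_j\bar e_n$ to each $\ell_n$, where $\bar e$ is the average energy vector of its $N$ new actions.
\IF{the probe has finished and $j<J$}
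\STATE If opening probe $j+1$ of $m$ would raise the total weight of all probes opened so far above $H$, \emph{halt}: go to the transmission step and stay idle in all later slots. Otherwise open it and mark it as pending.
\ENDIF
\ENDIF
\ENDWHILE
\STATE \emph{Transmission step.} An SOV with label $(j,i)$ claims the slot if its probe $j$ was accepted in this slot. The claimant whose labeled probe was accepted first performs the new action of its candidate $i$, after removing the relays whose remaining energy is insufficient.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each SOV follows at most one candidate, and an OPV is used only if it can afford its part. Hence no budget is ever exceeded. The labels affect only the transmission step, so the probes evolve deterministically. Let $X$ be the total weight of the probes that finish, and define
\[
D=\gamma g+\frac C\delta,\qquad \bar\ell=\frac1\gamma\log\Big(1+\frac{\gamma gH}{\lmin}\Big).
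\]

\noindent\textbf{Lemma 4.} \emph{Suppose that (\ref{param}) holds, $Ja<1$ and $sg>1$. If the algorithm halts, then $H<Sw_1+\rho X$. Otherwise,}
\begin{equation}
(1-Ja)\,\OPT\le U\lmin+DSw_1+\Big(\frac1W+\frac{\bar z}{\delta}+\rho D\Big)X.\label{account}
\end{equation}
\emph{In both cases,}
\begin{equation}
\E[\ALG]\ge\frac XN\Big(1-\frac{\delta+\bar\ell/\xi}{1-1/(sg)}\Big).\label{round}
\end{equation}
\emph{Proof:} See Appendix~\ref{app:account}. \hfill$\square$

\subsection{Performance Guarantees}
With table probes, the conditions $Ja<1$ and $sg>1$ can be met for every integer $J<s$. The largest such $J$ gives the optimal exponent.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $S\ge2$ and $U\ge0$. Then $R(S,U,1)=\infty$. For $s>1$ and $k=\lceil s\rceil-1$,}
\begin{equation}
\frac{\lfloor S^{1/k}\rfloor}{k}\le R(S,U,s)\le c(U,s)\,S^{1/k},\label{main}
\end{equation}
\emph{where $c(U,s)$ is finite and depends only on $U$ and $s$.}

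\noindent\emph{Proof:} See Appendix~\ref{app:main}. \hfill$\square$

\medskip
Thus any compression, however slight, gives a guarantee that is independent of the horizon, the channel gains and the budgets. The exponent improves only when $s$ passes an integer. Price probes give a bound that is explicit in all parameters.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $0<\delta\le1/10$, $s\ge24\Lambda/\delta$ and $L=\log(S(U+2)/\delta)$. With price probes and parameters that depend only on $S$, $U$, $s$ and $\delta$, Algorithm~\ref{alg} satisfies, for every channel sequence,}
\begin{equation}
\E[\ALG]\ge\frac{(1-9\delta)\,\OPT}{1+\dfrac{\bar z}{\delta}+\dfrac{75L}{\delta^2s}\,S^{48\Lambda/(\delta s)}}.\label{explicit}
\end{equation}
\emph{Proof:} See Appendix~\ref{app:explicit}. \hfill$\square$

\subsection{Complexity Analysis}
The bid of a price probe maximizes the delivered data minus a linear energy cost. As observed in \cite[Proposition~2]{veds}, the relay set can be taken to be a prefix of the OPVs in decreasing order of $h_{m,n}(t)$, because relays with larger V2V gain can be added at zero power. A bid therefore requires at most $U+2$ convex programs, and a slot requires $O(S^2J)$ bids. In Theorem~2 we have $J\le s$. The table probe has a bounded but very large number of candidates. Its role is to establish the exponent in (\ref{main}), and we do not propose it for implementation.

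\section{Optimality in Large Networks}

With many OPVs, the scheduler must also guess which relays will stay in coverage. This cost multiplies the cost of guessing the right SOVs.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $U\ge8$, $q=\lfloor\frac13\log U\rfloor$ and $k=\lceil10s/q\rceil-1$. If $k+1\le2^q$, then}
\begin{equation}
\frac1{R(S,U,s)}\le\frac{k}{2\lfloor S^{1/k}\rfloor}+S(k+1)q\exp\Big(-\frac{2^{q+1}}{q^2}\Big),\label{relaylb}
\end{equation}
\emph{where the first term is read as $0$ if $k=0$.}

\noindent\emph{Proof:} See Appendix~\ref{app:relay}. \hfill$\square$

\medskip
For $s\le q/10$, the ratio is at least $\exp(U^{1/3-o(1)})/S$. Hence the constant in Theorem~1 must grow faster than any polynomial in $U$, and Theorem~2 cannot dispense with a condition $s=\Omega(\log U)$. Theorems~2 and~3 together determine the compression needed for a constant ratio.

\medskip\noindent\textbf{Corollary 1.} \emph{Let $S=U=n\to\infty$ and $s=c\log^2n/\log\log n$ for a constant $c>0$. If $c<1/30$, then $R(n,n,s)\to\infty$. If $c>480$, then $R(n,n,s)\le110+o(1)$. If $0<\delta\le1/10$ and $c>48/\delta$, then Algorithm~\ref{alg} achieves $\E[\ALG]\ge(1-10\delta-o(1))\OPT$ on all instances with $\bar z\le\delta^2$.}

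\noindent\emph{Proof:} In (\ref{relaylb}), $k=(30c+o(1))\log n/\log\log n$ and $S^{1/k}=(\log n)^{1/(30c)+o(1)}$. Both terms therefore tend to zero if $c<1/30$. In (\ref{explicit}), $L/s=O(\log\log n/\log n)$ and $S^{48\Lambda/(\delta s)}=(\log n)^{48/(\delta c)+o(1)}$. The last term of the denominator therefore tends to zero if $c>48/\delta$. Taking $\delta=1/10$ and $\bar z\le1$ gives the second claim. The third follows from $(1-9\delta)/(1+\delta)\ge1-10\delta$. \hfill$\square$

\section{Conclusions}

We have studied the number of completed uploads in V2V-enhanced VFL under arbitrary channels and hard energy budgets. For a fixed number of relays and any compression factor $s>1$, the optimal competitive ratio is $\Theta(S^{1/(\lceil s\rceil-1)})$, and without compression it is infinite. With $n$ sources and $n$ relays, the compression needed for a constant ratio is $\Theta(\log^2n/\log\log n)$.

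These are worst-case results, and their constants are large. We have not evaluated the scheduler by simulation or analyzed the effect of compression on the training loss. The exact joint dependence of $R(S,U,s)$ on $S$ and $U$ remains open.

\appendices

\section{Proof of Lemma 2}\label{app:price}
Put $d=U+1$ and $B=2\Lambda g$. The probe keeps a data counter $Z$ and energy counters $x_i$ for $i\in\{m\}\cup\mathcal U$, all initially zero. It sets private prices $\mu_i=(B/d)2^{x_i}$ and bids
\[
\max_{(z,e)\in\mathcal A_m(t)}\Big\{z-\sum_i\mu_ie_i-\ip{\lambda}{e}\Big\}.
\]
This bid lies in $[0,\bar z]$ and is nonincreasing in $\lambda$. On acceptance, the probe takes a maximizer and scales it down if necessary so that $Z+z\le B$. It adds the resulting $(z,e)$ to $(Z,x)$ and appends $(z,e)/(2\Lambda)$ to its candidate. Lemma~1 permits both scalings. The probe finishes exactly when $Z=B$.

Since the bid is nonnegative, each added pair satisfies $z\ge\sum_i\mu_ie_i+\ip{\lambda(t)}{e}$. Since $2^{e_i}-1\le e_i$ on $[0,1]$, an acceptance raises $\sum_i\mu_i$ by at most $z$. Thus $\sum_i\mu_i\le B+Z\le2B$ at all times. Every $\mu_i$ is at least $B/d$, so every $\mu_i$ is at most $B+B/d$. This gives $x_i\le\log(d+1)=\Lambda$, and (C1) follows.

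Before the finishing slot no maximizer is scaled down, so each accepted bid is at most the increase of $Z$. This gives (C2) with $C=B$.

For (C3), the definition of the bid gives
\[
z^*(t)\le b(t)+\sum_i\mu_i(t)e_i^*(t)+\ip{\lambda(t)}{e^*(t)}.
\]
Sum this over the slots of $I$ with $z^*(t)>0$. The accepted bids contribute at most $B$. The private prices contribute at most $2B$, because they are nondecreasing and $\sum_te^*(t)\le\mathbf 1$. Hence (\ref{cert}) holds with $a=3B$.

\section{Proof of Lemma 3}\label{app:table}
\emph{Types and bids.} Put $d=U+1$. A \emph{type} is a vector $c\in\mathbb R^d$ whose entries are multiples of $\xi$ in $[0,d/\xi+\xi]$. It represents energy per unit of data. Let $\mathcal C$ be the set of types, and put
\[
M=\lceil|\mathcal C|/\xi\rceil,\quad C=|\mathcal C|(2M+1),\quad \eta=\xi/C,\quad \Gamma=(1+1/\eta)^{|\mathcal C|},\quad \omega=\frac{\xi}{2\Gamma|\mathcal C|}.
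\]
At prices $\lambda$, define
\[
v_c(t)=\max\{z:(z,e)\in\mathcal A_m(t),\ e\le zc,\ \ip{\lambda}{e}\le z\}.
\]
Once slot $t$ is decided, $v_c(t)$ refers to the prices $\lambda(t)$. Type $c$ is \emph{live} as long as the sum of $v_c$ over the earlier accepted slots is less than $2M$. The bid is the largest $v_c(t)$ over the live types, or $0$ if there are none. It lies in $[0,\bar z]$ and is nonincreasing in $\lambda$. The values $v_c(t)$ in the slots accepted while $c$ is live sum to at most $2M+1$. Hence all accepted bids sum to at most $C$, which gives (C2).

\emph{Batches.} The \emph{class} of an accepted slot with $b(t)>0$ is the vector $(u_c)_{c\in\mathcal C}$, where $u_c=\eta\lfloor v_c(t)/(\eta b(t))\rfloor$ if $c$ is live and $u_c=0$ otherwise. There are at most $\Gamma$ classes. A slot with $b(t)\ge\omega$ is \emph{large} and forms a batch by itself. A slot with $0<b(t)<\omega$ is \emph{small} and joins the current batch of small slots of its class, which is created if there is none. That batch is closed once its total bid reaches $\omega$. A batch of small slots thus has total bid less than $2\omega$, and there are at most $\lceil C/\omega+\Gamma\rceil$ batches in all.

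\emph{Candidates.} There is one candidate for each combination of
\begin{itemize}
\item a list of $\lceil C/\omega+\Gamma\rceil$ types, one for each batch in order of creation, and
\item quotas $q_c\in[0,1]$ that are multiples of $\xi/|\mathcal C|$ and satisfy $\sum_cq_cc\le(1-\xi)\mathbf 1$.
\end{itemize}
The number $N$ of candidates depends only on $U$ and $\xi$. In a slot whose batch is listed with type $c$, the candidate takes an action that attains $v_c(t)$. It scales the action down just enough to keep its type-$c$ data at most $q_c$ and its total data at most $g$. In slots with zero bid it is idle. This gives (C1).

\emph{Proof of (C3).} Suppose that some actions $(z^*(t),e^*(t))$ violate (\ref{cert}). We find a candidate that carries $g$ by the end of $I$, which is a contradiction.

\emph{Step 1: assigning types.} Delete the actions with $z^*(t)=0$ or $z^*(t)<\ip{\lambda(t)}{e^*(t)}$. This loses at most $\sum_t\ip{\lambda(t)}{e^*(t)}$. Next delete those with $e_i^*(t)>z^*(t)d/\xi$ for some $i$, which loses at most $(\xi/d)\sum_{i,t}e_i^*(t)\le\xi$. Give each remaining action the type $c$ obtained by rounding $e^*(t)/z^*(t)$ up, so that $z^*(t)\le v_c(t)$. Delete the actions in rejected slots whose type was live in that slot. Each of them has $z^*(t)\le b(t)$.

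More than $a-\xi$ data remains, and we scale it to exactly $a-\xi$. If $x_c$ denotes the data of type $c$, then
\begin{equation}
\sum_cx_c=a-\xi\le1,\qquad\sum_cx_cc\le(1+\xi)\mathbf 1.\label{types}
\end{equation}
From now on we keep only an \emph{assignment}: each assigned slot has one type $c$ and an amount of at most $v_c(t)$, and the amounts of type $c$ total at most $x_c$.

\emph{Step 2: moving the types that are no longer live.} Consider in turn each type $c$ that is not live at the end of $I$. The slots accepted while $c$ was live have total $v_c$ at least $2M$. Since $v_c\le1$, they contain $M$ disjoint groups, each with total $v_c$ at least $1$. In one of these groups, the current assignment has total amount at most $1/M$. Clear that group, clear all slots of type $c$, and assign the amount $x_c$ to type $c$ within the group.

The total loss over all types is at most $|\mathcal C|/M\le\xi$. Afterwards, every assigned slot is an accepted slot in which its type was live.

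\emph{Step 3: passing to batches.} Each large slot keeps its type. Fix a class $(u_c)$, and let $B_c$ be the total bid of its small slots of type $c$. These slots hold an amount of at most $(u_c+\eta)B_c$. Go through the types, giving each type $c$ the longest initial run of the remaining small-slot batches of this class whose total bid is at most $B_c$.

Since $\sum_cB_c$ is at most the total bid of these batches, type $c$ receives total bid at least $B_c-2\omega$. Its new slots therefore have total $v_c$ at least $u_cB_c-2\omega$. Over all classes and types, the loss is at most $\eta C+2\omega\Gamma|\mathcal C|=2\xi$. Complete the list arbitrarily, and let $V_c$ be the total $v_c$ of the slots of $I$ listed with type $c$. We have shown that
\[
\sum_c\min\{x_c,V_c\}\ge a-4\xi.
\]

\emph{Step 4: choosing quotas.} Let $q_c$ be $(1-2\xi)x_c$ rounded down to a multiple of $\xi/|\mathcal C|$. By (\ref{types}), these quotas are admissible and $\sum_c(x_c-q_c)\le3\xi$. Hence $\sum_c\min\{q_c,V_c\}\ge a-7\xi=g$. The candidate with this list and these quotas carries $g$ by the end of $I$, as required.

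\section{Proof of Lemma 4}\label{app:account}
\emph{Opened weight.} Let $Y\le H$ be the total weight of all probes ever opened. Every probe other than a first probe has its own finished predecessor, and has at most $\rho$ times the weight of that predecessor. Hence
\begin{equation}
Y\le Sw_1+\rho X.\label{opened}
\end{equation}
If the algorithm halts, the same count including the probe that was not opened gives $H<Sw_1+\rho X$.

\emph{Relay prices.} An acceptance of a probe of weight $w_j$ raises $\gamma\ell_n$ by $\gamma w_j\bar e_n\le\gamma w_j\nu\le1$. It therefore raises $\lambda_n$ by at most $\gamma w_j\lambda_n\bar e_n$. By (C1), all acceptances of this probe together raise $\sum_n\lambda_n$ by at most $\gamma w_jg$. The final prices $\lambda^{\rm f}$ thus satisfy
\begin{equation}
\sum_n(\lambda_n^{\rm f}-\lmin)\le\gamma gY.\label{prices}
\end{equation}
All terms on the left are nonnegative, so $\ell_n\le\bar\ell$ for every $n$.

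\emph{Slot prices.} Let $y_t$ be the largest rejected bid in slot $t$, with $y_t=0$ if no probe is rejected. We claim that every bid accepted in slot $t$ is at least $y_t$.

In a pass of the while loop, call a probe \emph{fresh} if it was opened in the preceding pass of the same slot. We use the following invariant: at the start of each pass, every pending probe that is not fresh bids at most the smallest bid accepted so far in the slot. This is vacuous in the first pass. Suppose that it holds in a pass that accepts a bid $b$. All other pending probes bid at most $b$, and those that are not fresh also bid at most the earlier minimum. If a fresh probe was passed over, then the selected probe was not fresh, so $b$ itself is at most the earlier minimum. Prices then rise, which can only lower the bids. Hence the invariant persists.

A fresh probe that is selected is always accepted, because the accepted weight of the other SOVs is the same as it was for its predecessor. In a rejecting pass, the selected probe is therefore not fresh. Its bid is $y_t$, and the claim follows.

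If some probe is rejected in slot $t$, the accepted probes have total weight at least $\delta$. So $\delta y_t$ is at most the weighted sum of the bids accepted in slot $t$. Summing over $t$, and using (C2) and the bound $\bar z$ on each finishing bid, we get
\begin{equation}
\delta\sum_ty_t\le CY+\bar zX.\label{slots}
\end{equation}

\emph{Comparison with the offline optimum.} Suppose that the algorithm does not halt. Fix an optimal offline schedule. For each SOV $m$ that it completes, represent the upload by actions $(z_m^*(t),e_m^*(t))$ with $\sum_tz_m^*(t)=1$.

At most $X/W$ SOVs finish all $J$ probes. Let $m$ be completed offline and not be one of them. The opening slots of its probes divide the round into at most $J$ intervals, some possibly empty. Each interval starts at the opening slot of a probe, and ends just before the finishing slot of that probe or at slot $T$. Applying (C3) to each interval gives
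\[
1\le Ja+\sum_t\ip{\lambda^{\rm f}}{e_m^*(t)}+\sum_{t:\,z_m^*(t)>0}y_t.
\]
The offline schedule gives each slot to at most one SOV and respects the OPV budgets. Summing over these SOVs therefore yields
\[
(1-Ja)\Big(\OPT-\frac XW\Big)\le\sum_n\lambda_n^{\rm f}+\sum_ty_t\le U\lmin+DY+\frac{\bar z}{\delta}X,
\]
by (\ref{prices}) and (\ref{slots}). Together with (\ref{opened}), this proves (\ref{account}).

\emph{Actual uploads.} Fix a finished probe $j$ of an SOV $m$ and a candidate $i$ that carries $g$. Condition on $m$ having label $(j,i)$. This affects neither the probes nor the other labels.

Consider an action $(z,e)$ of this candidate. The probes of other SOVs accepted earlier in its slot have total weight less than $\delta$. Hence $m$ loses the slot with probability at most $\delta$.

Let $G_n$ be the total energy of OPV $n$ in the candidates drawn by the other SOVs. Then $\E[G_n]\le\bar\ell$, so $\Pr(G_n>\xi)\le\bar\ell/\xi$. If $G_n\le\xi$, then (C1) shows that $n$ is never removed. By Lemma~1, the expected shortfall of the action below $z$ is at most
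\[
z\Big(\delta+\sum_n\chi_n\Pr(G_n>\xi)\Big)\le z(\delta+\bar\ell/\xi).
\]
The expected total shortfall is thus at most $g(\delta+\bar\ell/\xi)$. By Markov's inequality, the total shortfall exceeds $g-1/s$ with probability at most $(\delta+\bar\ell/\xi)/(1-1/(sg))$. Otherwise $m$ delivers at least $1/s$. The label has probability $w_j/N$, and different labels of one SOV are mutually exclusive. Summing over the finished probes proves (\ref{round}).

\section{Proof of Theorem 1}\label{app:main}
\subsection{Upper Bound}
Since $1\le k<s$, we can fix $g$ and $a$, depending only on $s$, with $1/s<g<a<1/k$. Use table probes with $J=k$ and $\gamma=1$, and put
\[
\varepsilon=1-ka,\quad\tau=1-\frac1{sg},\quad\delta=\frac\tau4,\quad c_0=\frac{\xi\tau\varepsilon}{32(U+1)},\quad w=\min\Big\{\frac1k,\frac{\varepsilon}{4D},\frac{c_0}2\Big\}.
\]
These constants depend only on $U$ and $s$.

The scheduler first guesses the scale of $\OPT$. It draws $K\in\{1,2,4,\dots\}$ with probability $(1-2^{-1/k})K^{-1/k}$, and stays idle if $K>S$. Otherwise it runs Algorithm~\ref{alg} with
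\[
\rho=(S/K)^{1/k},\qquad w_j=\frac{wK}{S}\rho^{j-1},\qquad\lmin=\frac{\varepsilon K}{4(U+1)},\qquad H=c_0K.
\]
The largest weight is $w_k=w/\rho$, so $w/\rho\le W\le1$. Also $Sw_1=wK\le H/2$. Hence (\ref{param}) holds. Since $\bar\ell\le2H/\lmin=\xi\tau/4$, inequality (\ref{round}) gives $\E[\ALG\mid K]\ge X/(2N)$.

Assume $\OPT\ge1$, and consider the value of $K$ with $K\le\OPT<2K$. If the algorithm halts, Lemma~4 gives $X\ge c_0K/(2\rho)$. Otherwise (\ref{account}) gives
\[
\varepsilon K\le\frac{\varepsilon K}4+\frac{\varepsilon K}4+\rho\Big(\frac1w+\frac1\delta+D\Big)X.
\]
In both cases $X\ge c_1K/\rho$, where $c_1>0$ depends only on $U$ and $s$. Therefore
\[
\E[\ALG]\ge(1-2^{-1/k})K^{-1/k}\cdot\frac{c_1K}{2N}\Big(\frac KS\Big)^{1/k}\ge\frac{(1-2^{-1/k})c_1}{4N}\cdot\frac{\OPT}{S^{1/k}}.
\]

\subsection{Lower Bound}
We use the following form of Yao's principle, which follows by averaging over the scheduler's random choices. If a random instance always has $\OPT\ge1$, and every deterministic scheduler has $\E[\ALG]\le p$ on it, then $R(S,U,s)\ge1/p$. Slots are numbered from the end of the local updates.

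Let $s\ge1$, $k=\lceil s\rceil-1\ge0$ and $\theta=1/(k+1)\le1/s$. All OPV gains are zero, all SOVs have the same peak power $p^{\max}$, and $Q=\kappa\beta/\ln2$. Call $\kappa p^{\max}$ one unit of energy. Suppose that an SOV has signal-to-noise ratio (SNR) $\varphi$ at peak power and spends $u\le1$ units in a slot. It then delivers $\ln(1+\varphi u)\le\varphi u$ by DT, and by concavity no more by COT.

Fix a positive integer $A$, then a small $\eta>0$, and then a large multiple $M$ of $A$. Each SOV has $M+k$ units of energy. Put $G=\theta(1+(k+1)\eta)$, and let $r=\lfloor S^{1/k}\rfloor$, with $r=1$ if $k=0$. Choose nested sets of SOVs
\begin{equation}
\mathcal S_1\supseteq\dots\supseteq\mathcal S_{k+1}=\{m^*\},\qquad|\mathcal S_j|=r^{k+1-j},\label{nested}
\end{equation}
where $\mathcal S_{j+1}$ is a uniformly random subset of $\mathcal S_j$ of the given size. Independently, draw $x$ uniformly from $\{1/A,2/A,\dots,1\}$. The round has $k+2M$ slots, and all gains not listed below are zero.
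\begin{itemize}
\item In slot $j\le k$, each SOV in $\mathcal S_j$ can deliver exactly $\theta(1-\eta)$ at peak power.
\item In the next $M$ slots, $m^*$ has peak SNR $G/(2M)$.
\item In the following $xM$ slots, $m^*$ has peak SNR $G(1+x)/(2xM)$, which is at most $GA/M$.
\end{itemize}

Offline, $m^*$ can use peak power in the first $k$ slots, in $(1-x)M$ slots of the second group, and in all slots of the third. As $M\to\infty$, its data tends to $k\theta(1-\eta)+G=1+\theta\eta$. Hence $\OPT\ge1$ for every $x$ when $M$ is large.

Now fix a deterministic scheduler. Call slot $j\le k$ a \emph{hit} if the SOV scheduled in it belongs to $\mathcal S_{j+1}$. This set is revealed only later, so the expected number of hits is at most $k/r$. An SOV other than $m^*$ that has no hit delivers data in at most one slot, and so delivers less than $\theta$. If $m^*$ has no hit, it delivers nothing in the first $k$ slots. Thus $\ALG$ is at most the number of hits, plus one if $m^*$ delivers at least $\theta$ after slot $k$.

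Suppose that $m^*$ spends $(1-y)M$ units in the second group. Then $y\in[0,1]$ is independent of $x$, and at most $yM+k$ units remain. The data delivered after slot $k$ is at most
\[
G\Big(\frac{1-y}2+\min\{x,y\}\frac{1+x}{2x}+\frac{kA}M\Big)\le G\Big(1-\frac{|x-y|}2+\frac{kA}M\Big).
\]
All but at most one of the $A$ values of $x$ satisfy $|x-y|\ge1/(2A)$. For these values, the right side is less than $\theta$ once $\eta$ is small and $M$ is large in terms of $A$ and $k$. Hence $\E[\ALG]\le k/r+1/A$. Letting $A\to\infty$ gives $R(S,U,s)\ge r/k$ for $s>1$, and $R(S,U,1)=\infty$.

\section{Proof of Theorem 2}\label{app:explicit}
Use price probes with $g=2/s$, so that $a=12\Lambda/s$ and $C=4\Lambda/s$. Put
\[
k=\Big\lfloor\frac{\delta s}{24\Lambda}\Big\rfloor,\quad J=2k,\quad\rho=S^{1/k},\quad\gamma=\frac{3L}\delta,\quad\lmin=\frac\delta{U+1},\quad H=S.
\]
Then $k\ge1$, $k\ge\delta s/(48\Lambda)$ and $Ja\le\delta$. Let $w_j=w\rho^{\min\{j-k-1,0\}}$, where $w$ is the largest number with $W\le1$ and $w\le2\Lambda/\gamma$. Then (\ref{param}) holds. The algorithm never halts, since all probes together have weight $SW\le H$.

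We first bound the relay loads. Let $x=2^L$, so that $L\le x$ and $1/\delta\le x/4$. Then $\gamma gH/\lmin\le\gamma x\le3x^3/4$, and so $\bar\ell\le3L/\gamma=\delta$. With $N=1$, $\xi=1/2$ and $sg=2$, inequality (\ref{round}) gives
\begin{equation}
\E[\ALG]\ge(1-6\delta)X.\label{six}
\end{equation}

Next, $D=2\gamma/s+4\Lambda/(\delta s)\le4\gamma/s$, because $\Lambda\le L$. Since $Sw_1=w$, we have $DSw_1\le8\Lambda/s\le\delta$. Also $U\lmin\le\delta$. Either $W=1$, or $w=2\Lambda/\gamma$ and $W\ge kw$. Hence
\[
\frac1W+\rho D\le1+\frac{\gamma}{2k\Lambda}+\frac{4\rho\gamma}s\le1+\frac{25\rho\gamma}{\delta s}=1+\frac{75L\rho}{\delta^2s}.
\]
We may assume $\OPT\ge1$. Then (\ref{account}) gives
\[
(1-3\delta)\OPT\le\Big(1+\frac{\bar z}\delta+\frac{75L\rho}{\delta^2s}\Big)X.
\]
Combining this with (\ref{six}) and $\rho\le S^{48\Lambda/(\delta s)}$ proves (\ref{explicit}).

\section{Proof of Theorem 3}\label{app:relay}
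\emph{The instance.} The round has $k+1$ phases of $q$ slots each. Take $r$ and the random sets $\mathcal S_j$ as in (\ref{nested}), with the present value of $k$. Each phase has its own $4^q$ OPVs, which is possible because $(k+1)4^q\le8^q\le U$. Within a phase, let $\mathcal U_1$ be these OPVs, and for $1\le i\le q$ let $\mathcal U_{i+1}$ be a uniformly random half of $\mathcal U_i$. All choices use independent randomness, and every $\mathcal U_i$ has at least $2^q$ elements.

All gains from SOVs to the RSU are zero. In phase $j$, the SOVs in $\mathcal S_j$ have V2V gains so large that (\ref{decode}) holds at peak powers. The other SOVs have zero V2V gains and can deliver nothing. In slot $i$ of a phase, each OPV in $\mathcal U_i$ has peak SNR $1/|\mathcal U_i|$ at the RSU, and all other OPVs have zero gain to the RSU.

The SOV budgets allow peak power in every slot. Each OPV budget allows exactly one COT slot at peak power. Choose $Q$ so that a COT slot with SNR $x$ delivers $\ln(1+x)/(4s)$.

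\emph{Offline schedule.} Always schedule $m^*$, and in slot $i$ of each phase let the OPVs in $\mathcal U_i\setminus\mathcal U_{i+1}$ spend their whole budgets. Every slot has SNR $1/2$. The total data is $(k+1)q\ln(3/2)/(4s)\ge1$, since $(k+1)q\ge10s$ and $\ln(3/2)>0.4$. Hence $\OPT\ge1$.

\emph{Data per phase.} Fix a deterministic scheduler and a phase. Let $f_i$ be the average remaining budget over $\mathcal U_i$ after the first $i-1$ slots of the phase. Let $x_i$ be the average energy spent over $\mathcal U_i$ in slot $i$. The SNR of that slot is $x_i$, so it delivers at most $x_i/(4s)$.

Put $\Delta_i=f_{i+1}-(f_i-x_i)$. Given the history through slot $i$, $f_{i+1}$ is the mean of a sample drawn without replacement from numbers in $[0,1]$ whose mean is $f_i-x_i$. Hoeffding's inequality \cite[Theorems~1 and~4]{hoeffding} states that the mean of such a sample of size $v$ exceeds the population mean by at least $\epsilon$ with probability at most $\exp(-2v\epsilon^2)$. Hence
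\[
\E[\Delta_i]=0,\qquad\Pr(\Delta_i>1/q)\le\exp(-2^{q+1}/q^2).
\]
Moreover, $\sum_ix_i=f_1-f_{q+1}+\sum_i\Delta_i\le1+\sum_i\Delta_i$. The expected data delivered in a phase is therefore at most $1/(4s)$. Let $\mathcal B$ be the event that some phase delivers more than $1/(2s)$. By the union bound,
\[
\Pr(\mathcal B)\le(k+1)q\exp(-2^{q+1}/q^2).
\]

\emph{Completed uploads.} Let $Z$ be the sum, over the phases $j\le k$, of the data delivered in phase $j$ by SOVs in $\mathcal S_{j+1}$. Given the history through phase $j$, each member of $\mathcal S_j$ belongs to $\mathcal S_{j+1}$ with probability $1/r$. Hence $\E[Z]\le k/(4sr)$.

Outside $\mathcal B$, an SOV delivers at most $1/(2s)$ in the last phase $j$ for which it belongs to $\mathcal S_j$. If it delivers $1/s$ in total, it must contribute at least $1/(2s)$ to $Z$. Therefore
\[
\E[\ALG]\le2s\,\E[Z]+S\Pr(\mathcal B)\le\frac k{2r}+S(k+1)q\exp(-2^{q+1}/q^2),
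\]
and Yao's principle gives (\ref{relaylb}).

\end{document}
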